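\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bint}[1]{\boldsymbol{#1}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Interval Linear Programming with Auxiliary Variables:\\ The Shape of the Optimal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of an interval linear program vary independently, so a reformulation that duplicates them may change the set of optimal solutions. We ask what can be achieved by an arbitrary reformulation that adds variables and recovers the solutions by a linear map. This amounts to asking which sets are linear images of optimal sets.

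We prove that every compact semialgebraic set with the interior cone property, in particular every compact convex semialgebraic set, is exactly such an image. The program can be of any of the three standard types and has a bounded feasible set; we give no bound on its size. Thus, for a program with arbitrary semialgebraic dependencies and a bounded optimal set, independent intervals reproduce the closed convex hull and every closed $\varepsilon$-neighborhood of that set. In the opposite direction, every bounded optimal set of a program of a standard type is finitely linked: its points can be reached from finitely many of them by polygonal paths in the set with a bounded number of segments. This yields a complete answer for compact sets in the plane, which are linear images of such bounded optimal sets if and only if they are semialgebraic and finitely linked. A further obstruction shows that this criterion fails in dimension three.
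\end{abstract}

\emph{Keywords.} Interval linear programming; Optimal set; Dependency problem; Transformations; Semialgebraic sets

\section{Introduction}\label{sec:intro}

An interval linear program models inexact data by letting each coefficient range over its own interval. One of the central objects of the theory is the optimal set, which collects the optimal solutions of all the resulting linear programs (see the survey \cite{Hladik}). The corresponding set of feasible solutions is well understood, being a convex polyhedron in each orthant \cite{OP,Hladik}. Much less is known about the optimal set. Garajov\'a and Hlad\'ik \cite{GH} found sufficient conditions for it to be closed, bounded, connected or convex, and described it as a finite union of polyhedra when the constraint matrix is fixed. Testing membership in it is NP-hard \cite{RHG}, and so is optimizing a linear function over it \cite{GH,MG}.

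The main limitation of the model is the \emph{dependency problem}: two occurrences of an interval need not take the same value. Garajov\'a, Hlad\'ik and Rada \cite{GHR} examined its effect on the textbook transformations of linear programming. They showed that splitting an equation or a free variable preserves the optimal set if the matrix is fixed, but may enlarge it otherwise. This raises the question of whether the fault lies with these particular transformations or with the model itself. Given a program whose coefficients depend on each other, is there \emph{any} program with independent intervals, possibly with more variables, from which its optimal solutions can be read off by a linear map?

We therefore study linear images of optimal sets, in the spirit of the representability theorems for mixed-integer programs \cite{JL} and bilevel programs \cite{BRS}. The closest earlier result is due to Alefeld, Kreinovich and Mayer \cite{AKM}, who obtained general semialgebraic sets as projections of solution sets of interval systems \emph{with} dependent coefficients. Without dependencies, feasibility gives only unions of polyhedra. We show that optimality gives far more, and we locate its limits.
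\begin{itemize}
\item Every compact semialgebraic set with the cone property is exactly a linear image of a bounded optimal set (Theorem~\ref{thm:cone}). This covers all compact convex semialgebraic sets, some of which cannot be represented even by semidefinite programming \cite{Scheiderer}. It also covers every closed $\varepsilon$-neighborhood of a bounded optimal set of a program with semialgebraic dependencies.
\item For a program of one of the three standard types with a bounded optimal set, all optimal solutions can be reached from finitely many of them by polygonal paths of optimal solutions with a bounded number of segments (Theorem~\ref{thm:link}).
\item A compact set in the plane is a linear image of such a bounded optimal set if and only if it is semialgebraic and has this path property (Theorem~\ref{thm:plane}). In dimension three there is a further obstruction (Theorem~\ref{thm:ruled}).
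\end{itemize}
These results concern expressive power. The data are real numbers, and the size of the constructed programs is not estimated.

Section~\ref{sec:ilp} fixes the terminology, and Section~\ref{sec:transf} defines the transformations under consideration. The constructions are presented in Section~\ref{sec:constr} and the obstructions in Section~\ref{sec:restr}. Section~\ref{sec:plane} combines them in the plane, and Section~\ref{sec:concl} lists what remains open.

\section{Interval Linear Programming}\label{sec:ilp}

An \emph{interval matrix} $\bint{A}=[\lb{A},\ub{A}]$ consists of all real matrices $A$ with $\lb{A}\le A\le\ub{A}$ entrywise; interval vectors are defined in the same way. An \emph{interval linear program} (ILP) is the family of linear programs obtained by choosing $A\in\bint{A}$, $b\in\bint{b}$ and $c\in\bint{c}$. Each member of the family is a \emph{scenario}. The three \emph{standard types} are
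\begin{align}
&\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x=\bint{b},\ x\ge0,\tag{I}\label{eq:I}\\
&\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x\le\bint{b},\tag{II}\label{eq:II}\\
&\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x\le\bint{b},\ x\ge0.\tag{III}\label{eq:III}
\end{align}
A general ILP may mix equations with inequalities and free variables with non-negative ones. The \emph{feasible set} and the \emph{optimal set} of an ILP are the unions of the feasible and the optimal sets of its scenarios. Type~\eqref{eq:III} is a special case of type~\eqref{eq:II}, and slack variables convert it to type~\eqref{eq:I} scenario by scenario \cite{GHR}.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities, and a function is semialgebraic if its graph is. We use the basic facts about these objects from \cite{BCR,Dries}: the Tarski--Seidenberg theorem, decomposition into $C^1$ cells on which given semialgebraic functions are $C^1$, piecewise monotonicity in one variable, and semialgebraic selection. We also need resolution of singularities in the following form. Recall that a point of an irreducible algebraic set $V\subseteq\R^n$ is \emph{nonsingular} if the gradients of the polynomials vanishing on $V$ span a space of dimension $n-\dim V$ there. Near such a point, $V$ is a manifold of dimension $\dim V$. The remaining points form an algebraic set of smaller dimension.

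\begin{theorem}[\cite{Hironaka}, see also \cite{AK}]\label{thm:hironaka}
For every compact irreducible algebraic set $V\subseteq\R^n$ there is a compact nonsingular algebraic set $V'\subseteq V\times\R^k$, for some $k$, whose projection to $V$ contains all nonsingular points of $V$.
\end{theorem}

\section{Transformations with Auxiliary Variables}\label{sec:transf}

\paragraph{Shadows.} After each of the transformations in \cite{GHR}, the original variables are recovered linearly, by dropping slack variables or by forming $x^+-x^-$. We keep only this requirement. A \emph{shadow} of an ILP is the image of its optimal set under a linear map. A set is \emph{representable} if it is a shadow of an ILP of a standard type whose optimal set is bounded. Every shadow is semialgebraic by the Tarski--Seidenberg theorem.

\paragraph{Dependent coefficients.} A \emph{dependent program} is a family of linear programs whose data $(A,b,c)$ range over an arbitrary semialgebraic set. This includes repeated intervals, as well as any linear or polynomial relations among the coefficients. Its optimal set is again semialgebraic, and we ask whether it is representable.

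\paragraph{Polygonal paths.} A set $S$ has \emph{finite link diameter} if, for some $N$, any two of its points are joined by a polygonal path in $S$ with at most $N$ segments. We call $S$ \emph{finitely linked} if there are a finite set $F\subseteq S$ and a number $N$ such that every point of $S$ is joined to a point of $F$ by such a path. This property passes to linear images. For bounded sets it also passes to the closure, by taking limits of the vertices of the paths. If $S$ is compact, the points reachable from a given point by $N$ segments form a compact connected set. Hence, a compact set is finitely linked if and only if it has finitely many connected components and each of them has finite link diameter.

\paragraph{Patches.} Our building blocks are the sets
\[
\{\varphi(u)+yv : u\in[0,1]^d,\ 0\le y\le f(u)\}\subseteq\R^n,
\]
where $\varphi\colon\R^d\to\R^n$ is affine, $v\in\R^n$, and $f\colon[0,1]^d\to[0,\infty)$ is Lipschitz and semialgebraic. We call such a set a \emph{patch}. By rescaling $v$, we may assume that $f\le1$.

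\begin{example}\label{ex:four}
Consider four dependent programs with a zero objective, a parameter $t\in[0,1]$, the constraint $x_1=t$, and one of the constraints
\[
tx_1\le x_2\le1,\qquad 0\le x_2\le tx_1,\qquad tx_1\le x_2\le2tx_1,\qquad x_2=tx_1.
\]
Their optimal sets are, in this order, the region $\Sigma_1$ above a parabolic arc, the region $\Sigma_2$ below it, the horn $\Sigma_3$ between two tangent arcs, and the arc $\Sigma_4$ itself. We will see that exactly two of them are representable.
\end{example}

\section{Programs with a Prescribed Shadow}\label{sec:constr}

The construction rests on the fact that a variable lying strictly between its bounds at an optimum has zero reduced cost. This can force two independent coefficients to agree, and thereby multiply two variables. The scenarios in which the coefficients disagree have optimal solutions too. We measure their error by an additional variable and use it to move these solutions into the prescribed set.

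\subsection{Special Case: A Single Patch}

Since the correction is linear, we first need a description of $f$ with a linear error bound. Breaking polynomials into single products is a standard step in universality proofs (compare \cite{AKM}).

\begin{lemma}\label{lem:lift}
Let $f\colon[0,1]^d\to[0,1]$ be Lipschitz and semialgebraic. There are a number $N>d$, an affine map $\ell$ on $\R^N$, a finite set $T$ of index triples and a constant $C>0$ such that the residual
\[
\rho(z)=\max\bigl(\{\|\ell(z)\|_\infty\}\cup\{|z_iz_j-z_k| : (i,j,k)\in T\}\bigr)
\]
has the following properties:
\begin{enumerate}
\item $z_{d+1}\le f(z_1,\dots,z_d)+C\rho(z)$ for all $z\in[0,1]^N$.
\item For each $u\in[0,1]^d$, the vector $(u,f(u))$ extends to some $z\in[0,1]^N$ with $\rho(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The graph $\Gamma$ of $f$ is compact and semialgebraic, so it is a finite union of sets of the form $\{g_1\ge0,\dots,g_s\ge0\}$ with polynomials $g_i$ \cite[Theorem~2.7.2]{BCR}. Each of these is the projection of the compact algebraic set given by the equations $g_i=t_i^2$ with new variables $t_i$. Apply Theorem~\ref{thm:hironaka} to the irreducible components of these algebraic sets, then to the components of their singular sets, and so on. The dimension drops at each step, so we obtain finitely many compact nonsingular algebraic sets whose projections have union $\Gamma$. Place them in a common space, make them disjoint by one further coordinate, and rescale the added coordinates. Their union is then an algebraic set $W\subseteq[0,1]^M$ that projects onto $\Gamma$.

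Let the components of a polynomial map $G$ generate the ideal of $W$. Near any point $z^0\in W$, the set $W$ coincides with just one of the nonsingular sets. It is therefore a manifold whose codimension $r$ equals the rank of the Jacobian of $G$ at $z^0$. Choose $r$ components of $G$ with independent gradients at $z^0$. Near $z^0$, their zero set is a manifold of codimension $r$ containing $W$, so it equals $W$. The inverse function theorem now gives
\[
\dist(z,W)\le C_1\|G(z)\|_\infty
\]
near $z^0$. By compactness, this holds on all of $[0,1]^M$ with a single constant. The function $z_{d+1}-f(z_1,\dots,z_d)$ is Lipschitz on the cube and vanishes on $W$. Hence, it is at most $C_2\|G(z)\|_\infty$.

Finally, add a coordinate $z_k\in[0,1]$ for each monomial in $z_1,\dots,z_M$ of degree between $2$ and $\deg G$. Write the monomial as a product of a monomial of smaller degree, with coordinate $z_i$, and a variable $z_j$, and put $(i,j,k)$ into $T$. Replacing the monomials by their coordinates turns $G$ into an affine map $\ell$. By induction, the coordinate of a monomial of degree $m$ differs from the value of that monomial by at most $(m-1)\rho(z)$. Thus $\|G(z_1,\dots,z_M)\|_\infty\le C_3\rho(z)$, which proves the first property. For the second one, take a point of $W$ above $(u,f(u))$ together with the exact values of the monomials.
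\end{proof}

We now turn this description into a program with independent intervals.

\begin{lemma}\label{lem:hypo}
Let $f\colon[0,1]^d\to[0,1]$ be Lipschitz and semialgebraic. Then the set $H_f=\{(u,y) : u\in[0,1]^d,\ 0\le y\le f(u)\}$ is a coordinate projection of the optimal set of an ILP of type~\eqref{eq:III}. All scenarios of this ILP are feasible, its feasible set is bounded, and $(u,y)\in[0,1]^{d+1}$ on the feasible set.
\end{lemma}

\begin{proof}
Take $N,\ell,T,C$ from Lemma~\ref{lem:lift} and put $E=3+\max\{\|\ell(z)\|_\infty : z\in[0,1]^N\}$. The variables, all non-negative, are $z_1,\dots,z_N,e,s,y$, together with $x_\tau,w_\tau,p_\tau,q_\tau$ for each $\tau\in T$. We write $u=(z_1,\dots,z_d)$. The program minimizes
\[
s+\sum_{\tau\in T}(p_\tau-q_\tau)-\sum_{i=1}^N\,[0,|T|]\,z_i
\]
subject to
\begin{equation}\label{eq:global}
z\le1,\quad y\le1,\quad s\le3CE,\quad \|\ell(z)\|_\infty\le e\le E,\quad y\le z_{d+1}-3Ce+s
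\end{equation}
and, for each $\tau=(i,j,k)\in T$,
\begin{gather}
x_\tau\le2,\quad w_\tau=z_i+x_\tau,\quad [0,1]\,w_\tau\le p_\tau\le3,\quad q_\tau\le[0,1]\,x_\tau,\label{eq:block}\\
|x_\tau-1|\le e,\quad |q_\tau-z_j|\le e,\quad |p_\tau-q_\tau-z_k|\le e.\label{eq:error}
\end{gather}
The equations and absolute values have fixed coefficients and can be written as inequalities. Each interval occurs once and multiplies a single variable, so this is an ILP of type~\eqref{eq:III}. Its feasible set is bounded. Setting $e=E$, $s=3CE$ and all other variables to zero gives a feasible solution of every scenario. Note also that for $e=E$ and $z\in[0,1]^N$, constraints~\eqref{eq:error} follow from~\eqref{eq:block}.

Consider an optimal solution of some scenario, and let $a_\tau,a'_\tau$ be the values of the two intervals in~\eqref{eq:block}. We show that $y\le f(u)$. This is clear for $y=0$, so let $y>0$. Then $s=0$, since otherwise we could decrease $y$ and $s$ by the same small amount.

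Moreover, for each $\tau$, the quadruple $(x_\tau,w_\tau,p_\tau,q_\tau)$ minimizes $p_\tau-q_\tau$ over the non-negative solutions of~\eqref{eq:block} with $z$ fixed. If it did not, we could replace it by a better quadruple, $e$ by $E$, and $y$ by $y-3CE$. The new point would have a smaller cost and satisfy all constraints except possibly $y\ge0$. As $y>0$, a short step towards it would be feasible, contradicting optimality. Therefore,
\[
p_\tau=a_\tau(z_i+x_\tau),\qquad q_\tau=a'_\tau x_\tau,
\]
and $x_\tau$ minimizes $(a_\tau-a'_\tau)x_\tau$ over $[0,2]$.

If $e<1$, then $0<x_\tau<2$ by~\eqref{eq:error}. This forces $a_\tau=a'_\tau$ and $p_\tau-q_\tau=a_\tau z_i$. It follows that
\begin{align*}
|a_\tau-z_j|&\le a_\tau|1-x_\tau|+|q_\tau-z_j|\le2e,\\
|z_iz_j-z_k|&\le z_i|z_j-a_\tau|+|p_\tau-q_\tau-z_k|\le3e.
\end{align*}
If $e\ge1$, the bound $|z_iz_j-z_k|\le3e$ is trivial. In both cases $\rho(z)\le3e$, and so~\eqref{eq:global} and Lemma~\ref{lem:lift} give $y\le z_{d+1}-3Ce\le f(u)$.

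Conversely, let $(u,y)\in H_f$ and extend $(u,f(u))$ to $z^*\in[0,1]^N$ with $\rho(z^*)=0$. Choose the scenario with $a_\tau=a'_\tau=z^*_j$ for $\tau=(i,j,k)$, in which the interval multiplying $z_i$ in the objective equals the sum of $a_\tau$ over the triples with first index $i$. The objective becomes
\[
s+\sum_{\tau=(i,j,k)}(p_\tau-q_\tau-a_\tau z_i),
\]
which is non-negative on the feasible set by~\eqref{eq:block}. It vanishes at the feasible point with the given $y$ and with $z=z^*$, $e=s=0$, $x_\tau=1$, $w_\tau=z_i^*+1$, $p_\tau=z_j^*w_\tau$ and $q_\tau=z_j^*$. Hence, this point is optimal.
\end{proof}

\subsection{General Case}

Several patches can be combined by letting the scenario select one of them.

\begin{theorem}\label{thm:patches}
Every non-empty finite union of patches is representable. The ILP can be chosen of any standard type, with a bounded feasible set and with an optimal solution in every scenario.
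\end{theorem}

\begin{proof}
It suffices to treat type~\eqref{eq:III}. Let the patches be given by $(\varphi_j,v_j,f_j)$ with $f_j\le1$, for $j=1,\dots,k$. Take the programs of Lemma~\ref{lem:hypo} in disjoint sets of variables, and denote by $\xi^j$ the vector $(u,y)$ of the $j$-th program. Take also the program
\[
\text{minimize }\sum_{j=1}^k j\lambda_j\ \text{ subject to }\ \sum_{j=1}^k\lambda_j=1,\quad [0,1]\lambda_j\le0\ \ (j<k),\quad\lambda\ge0.
\]
In each scenario, its only optimal solution is the unit vector with the least index that is not excluded by a positive coefficient. Every unit vector arises in this way.

Add up the $k+1$ objectives, and introduce vectors $\eta^j$ with zero cost and the entrywise constraints
\[
0\le\eta^j\le\lambda_j,\qquad|\eta^j-\xi^j|\le1-\lambda_j.
\]
These can always be satisfied by $\eta^j=\lambda_j\xi^j$. Thus, a feasible solution of the combined program is optimal if and only if it is optimal in each of the $k+1$ parts. In that case, $\eta^j=\xi^j$ for the index with $\lambda_j=1$, and $\eta^j=0$ for the others. With $L_j(u,y)=\varphi_j(u)-\varphi_j(0)+yv_j$, the linear map $\sum_j(\lambda_j\varphi_j(0)+L_j\eta^j)$ sends the optimal set onto the union of the patches.
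\end{proof}

A compact set $S$ has the \emph{cone property} if there is $r>0$ such that for each $s\in S$ some closed ball $B$ of radius $r$ satisfies $\conv(\{s\}\cup B)\subseteq S$. The balls are taken in the affine hull of $S$. Compact convex sets have this property, and so do closures of bounded Lipschitz domains. For all such sets, the obvious necessary condition is also sufficient.

\begin{theorem}\label{thm:cone}
A non-empty compact set $S\subseteq\R^n$ with the cone property is representable if and only if it is semialgebraic. In that case, the ILP can be chosen as in Theorem~\ref{thm:patches}.
\end{theorem}

\begin{proof}
Let $S$ be semialgebraic. We show that it is a finite union of patches. Affine images of patches are patches, so we may assume that the affine hull of $S$ is $\R^n$. Choose points $c_1,\dots,c_m$ such that each point of $S$ is within distance $r/2$ of one of them, and let $B_i$ be the closed ball of radius $r/2$ around $c_i$. The sets
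\[
K_i=\{s\in S : \conv(\{s\}\cup B_i)\subseteq S\}
\]
are compact and semialgebraic, and they cover $S$. Cover $S$ also by finitely many closed cubes $Q$ of diameter at most $r/4$. It suffices to find, for each non-empty $K=K_i\cap Q$, a patch $P$ with $K\subseteq P\subseteq S$.

Fix $s_0\in Q$ and put
\[
P=\{u+t(c_i-s_0) : u\in Q,\ \tfrac4r\dist(u,K)\le t\le1\}.
\]
This is a patch, with $y=1-t$ and $f(u)=1-\frac4r\dist(u,K)\ge0$. Taking $t=0$ shows that $K\subseteq P$. For any admissible pair $(u,t)$, we can write $u=s+tb$ with $s\in K$ and $\|b\|\le r/4$. Then
\[
u+t(c_i-s_0)=(1-t)s+t\bigl(c_i+(s-s_0)+b\bigr)\in\conv(\{s\}\cup B_i)\subseteq S.\qedhere
\]
\end{proof}

This has the following consequence for the dependency problem.

\begin{corollary}\label{cor:dep}
Let $\Sigma$ be the optimal set of a dependent program, and assume that it is non-empty and bounded. Then the closed convex hull of $\Sigma$ is representable, and so is $\{x : \dist(x,\Sigma)\le\varepsilon\}$ for every $\varepsilon>0$.
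\end{corollary}

\begin{proof}
Both sets are compact and semialgebraic. The first is convex and the second is a union of balls of radius $\varepsilon$, so both have the cone property.
\end{proof}

In particular, a single program with independent intervals reproduces the interval hull of $\Sigma$, and indeed the infimum and the supremum of every linear function over $\Sigma$.

\section{Restrictions on the Optimal Set}\label{sec:restr}

\subsection{Special Case: Bounded Optimal Set}

We now show that Corollary~\ref{cor:dep} cannot be extended to $\varepsilon=0$. The argument removes the intervals one at a time. Let $X=h^Tx$ and $Z=g^Tx$ be fixed linear forms. Consider minimizing a fixed objective $c^Tx$ over a fixed polyhedron $Q$, with one additional constraint that depends on $a\in[\lb a,\ub a]$. We allow two kinds of such \emph{elementary constraints}, and assign three fixed \emph{replacements} to each:
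\[
\begin{array}{ll|lll}
&\text{constraint}&R_1&R_2&R_3\\ \hline
\text{(i)}&aX\le Z&\lb aX\le Z&\ub aX\le Z&\lb aX\le Z,\ \ub aX\le Z\\
\text{(ii)}&aX=Z,\text{ with }X\ge0\text{ on }Q&\lb aX=Z&\ub aX=Z&\lb aX\le Z\le\ub aX
\end{array}
\]
The second step of the next proof uses decomposition by complementary slackness as in \cite{GH} and a substitution for products as in \cite{RHG}.

\begin{lemma}\label{lem:one}
Let $Q$ be given by $m$ inequalities, and let the optimal set $\mathcal S$ of the program above be bounded. Denote by $\mathcal S_i$ the optimal set of the linear program with the replacement $R_i$. Then $\mathcal S_i\subseteq\mathcal S$, and every point of $\mathcal S$ is joined to $\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$ by a polygonal path in $\mathcal S$ with at most $2^{m+3}$ segments.
\end{lemma}

\begin{proof}
\emph{Step 1: the inclusions.} The replacements $R_1$ and $R_2$ are scenarios, so let $x\in\mathcal S_3$. In case~(ii), the point $x$ is feasible for some scenario. The feasible set of this scenario is contained in that of $R_3$, so $x$ is optimal for it. In case~(i), let $y_1,y_2\ge0$ be optimal multipliers of the two inequalities in $R_3$. Choose $a\in[\lb a,\ub a]$ with $(y_1+y_2)a=y_1\lb a+y_2\ub a$. Then $x$ satisfies the optimality conditions of scenario $a$ with the multiplier $y_1+y_2$.

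\emph{Step 2: $\mathcal S$ is a union of at most $2^{m+3}$ polytopes.} In case~(i), write the constraint as $aX=Z'$, $Z'\le Z$ with a new variable $Z'$, which is projected out afterwards. We thus consider an equation $aX=Z$, with no assumption on the sign of $X$, and a system $Dx\le d$ with at most $m+1$ rows. A point $x$ is optimal for scenario $a$ if and only if there are an index set $I$ and $\mu,y,w$ such that
\begin{gather}
Dx\le d,\quad D_Ix=d_I,\quad\mu\ge0,\quad\mu_j=0\ (j\notin I),\quad c+D^T\mu+wh-yg=0,\label{eq:kkt}\\
Z=aX,\quad w=ay.\label{eq:same}
\end{gather}
Some $a\in[\lb a,\ub a]$ satisfies~\eqref{eq:same} if and only if
\[
Z\in[\lb a,\ub a]X,\qquad w\in[\lb a,\ub a]y,\qquad wX=yZ.
\]
Indeed, for $X\ne0$ we take $a=Z/X$, while for $X=0$ we have $Z=0$ and take any admissible $a$ with $w=ay$. Multiplying the last equation of~\eqref{eq:kkt} by $x$ shows that, under~\eqref{eq:kkt}, the condition $wX=yZ$ is equivalent to the linear equation $c^Tx+d^T\mu=0$. Hence, once $I$ and the signs of $X$ and $y$ are fixed, all conditions are linear in $(x,\mu,y,w)$. There are at most $2^{m+3}$ such choices. The projected polyhedra lie in $\mathcal S$, so they are bounded.

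It follows that $\mathcal S$ has finitely many components, each of them compact, and that any two points of a component are joined in it by at most $2^{m+3}$ segments.

\emph{Step 3: every component $\mathcal C$ meets some $\mathcal S_i$.} Let $x^*$ minimize $c^Tx$ over $\mathcal C$. Let $a$ be a scenario for which $x^*$ is optimal, and let $F\subseteq\mathcal C$ be the optimal face of this scenario.

Suppose first that $X(x^*)=0$. In case~(i), the point $x^*$ satisfies $R_3$, and $R_3$ implies $aX\le Z$. Thus $x^*\in\mathcal S_3$. In case~(ii), we have $Z(x^*)=0$, and $x^*$ minimizes $c^Tx+y(aX-Z)$ over $Q$ for some multiplier $y$. Since $X\ge0$ on $Q$ and $X(x^*)=0$, it remains a minimizer when $a$ is replaced by $\ub a$ if $y\ge0$, or by $\lb a$ if $y\le0$. Thus $x^*\in\mathcal S_1\cup\mathcal S_2$.

Now let $X(x^*)\ne0$. In case~(ii), put $R=R_3$. In case~(i), put $R=R_1$ if $X(x^*)>0$, and $R=R_2$ otherwise. The point $x^*$ satisfies $R$, and we claim that it is optimal for $R$. If not, some $x'\in Q$ with a smaller cost satisfies $R$. For small $t>0$, let $x_t=x^*+t(x'-x^*)$ and $r_t=Z(x_t)/X(x_t)$. Define
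\[
a_t=r_t\ \text{ for }R_3,\qquad a_t=\min(a,r_t)\ \text{ for }R_1,\qquad a_t=\max(a,r_t)\ \text{ for }R_2.
\]
Then $a_t\in[\lb a,\ub a]$, the point $x_t$ is feasible for scenario $a_t$, and $a_t\to a$ as $t\to0$.

Let $G_t$ be the set of feasible solutions of scenario $a_t$ with cost at most $c^Tx^*$. It is closed and convex, and it contains $x_t$. Choose $\varepsilon>0$ smaller than the distance from $\mathcal C$ to any other component. For small $t$, the set $G_t$ lies within distance $\varepsilon$ of $F$. Otherwise, since $x_t\to x^*\in F$, convexity would give points of $G_t$ at distance exactly $\varepsilon$ from $F$ for a sequence $t\to0$. As $F$ is compact, they would have a limit point outside $F$ that is feasible for scenario $a$ and has cost at most $c^Tx^*$, which is impossible.

Hence, for small $t$, the set $G_t$ is compact and contains an optimal solution of scenario $a_t$. By the choice of $\varepsilon$, this solution belongs to $\mathcal C$. Its cost is at most $c^Tx_t<c^Tx^*$, contradicting the choice of $x^*$.
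\end{proof}

The bound in Lemma~\ref{lem:one} does not depend on the coefficients describing $Q$. This allows us to iterate it.

\begin{theorem}\label{thm:link}
If the optimal set of an ILP of a standard type is bounded, then it is finitely linked. Consequently, every representable set and its closure are finitely linked.
\end{theorem}

\begin{proof}
Add a variable $x_0$ with the constraint $x_0=1$, and let $a_{i0}$ range over $-\bint b_i$. For types~\eqref{eq:II} and~\eqref{eq:III}, replace the $i$-th row by $a_{ij}x_j\le t_{ij}$ for $j=0,\dots,n$ and $\sum_jt_{ij}\le0$, with new variables $t_{ij}$. For type~\eqref{eq:I}, do the same with equations. Replace the objective by $\sum_{j\ge1}t_{0j}$ and add the constraints $c_jx_j\le t_{0j}$. The new optimal set projects onto the original one. It is also bounded: for $i\ge1$ the $t_{ij}$ are bounded below and have a non-positive sum, and $t_{0j}=c_jx_j$ at every optimum.

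It therefore suffices to consider a program with a fixed objective, a fixed polyhedron, $K$ elementary constraints with independent coefficients, and a bounded optimal set. We use induction on $K$. For $K=0$, the optimal set is convex. For $K\ge1$, form three programs by substituting $R_1,R_2,R_3$ for the last elementary constraint. Apply Lemma~\ref{lem:one} for each choice of the other $K-1$ coefficients, including the corresponding constraints in $Q$. The number $m$ is the same for all choices. We find that the three new optimal sets are contained in the original one, and that every optimal solution is joined to their union by at most $2^{m+3}$ segments. The three sets are bounded, so they are finitely linked by induction. Hence, so is the original optimal set.
\end{proof}

\subsection{General Case}

Our second restriction holds for all ILPs and concerns the lower-dimensional parts of a shadow. For $p=(X,Z,y,w)\in\R^4$, put $q(p)=Xw-Zy$. Let $\langle\cdot,\cdot\rangle$ be the associated symmetric bilinear form, which has signature $(2,2)$. The choice of coordinates in the following proof is adapted from a classical lemma on Lagrangian subspaces \cite{Arnold}.

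\begin{lemma}\label{lem:iso}
Let $p_1,\dots,p_K\in\R^4$ be non-zero vectors with $q(p_k)=0$. Let $L\subseteq(\R^4)^K$ be a subspace of dimension $2K$ on which $\sum_kq(v_k)$ vanishes. Then the space
\[
L'=\{v\in L : \langle p_k,v_k\rangle=0\text{ for all }k\}
\]
is spanned by vectors $v$ such that $q(v_k)=0$ for all $k$.
\end{lemma}

\begin{proof}
We take orthogonal complements with respect to the sum of the $K$ bilinear forms, so that $L=L^\perp$. Put $P=\R p_1\times\dots\times\R p_K$. Then $L'=(L+P)^\perp$ has dimension $K+\dim(L\cap P)$. On the plane $p_k^\perp/\R p_k$, the form $q$ has signature $(1,1)$, so it equals $\alpha_k\beta_k$ in suitable coordinates. The map $(\alpha,\beta)\colon L'\to\R^{2K}$ has kernel $L\cap P$. Its image $\Lambda$ thus has dimension $K$, and $\sum_k\alpha_k\beta_k=0$ on $\Lambda$.

Regard the $\alpha_k$ as functions on $\Lambda$, and choose $H$ so that $(\alpha_k)_{k\in H}$ is a basis of their span. Suppose that $v\in\Lambda$ satisfies $\alpha_k(v)=0$ for $k\in H$ and $\beta_k(v)=0$ for $k\notin H$. Then $\alpha(v)=0$, and polarization gives $\sum_{k\in H}\beta_k(v)\alpha_k=0$ on $\Lambda$. Therefore $v=0$. After exchanging $\alpha_k$ with $\beta_k$ for $k\notin H$, the space $\Lambda$ is thus a graph $\beta=B\alpha$. Since $\alpha^TB\alpha=0$ for all $\alpha$, the diagonal of $B$ is zero. Taking unit vectors for $\alpha$ gives a basis of $\Lambda$ on which all products $\alpha_k\beta_k$ vanish. Preimages of this basis, together with $L\cap P$, span $L'$ and have the required property.
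\end{proof}

The lemma produces straight lines in the set of primal-dual optimal pairs.

\begin{theorem}\label{thm:ruled}
Let $S$ be a shadow of an arbitrary ILP, and let $M$ be a relatively open subset of $S$ that is a $C^1$ submanifold of $\R^n$. Then, for a dense set of points $s\in M$, the tangent space of $M$ at $s$ is spanned by directions of segments in $M$ passing through $s$.
\end{theorem}

\begin{proof}
By intersecting with small balls, it suffices to find one such point when $M$ is non-empty and semialgebraic. We add a variable fixed to $1$ for the right-hand sides, and a new variable for each product of a coefficient and a variable. Then $S$ is the image, under a linear map $\pi$, of the optimal set of a program
\[
\text{minimize }c^Tx\ \text{ subject to }\ Dx\le d,\quad Z_k=a_kX_k\ \ (k=1,\dots,K).
\]
Here $X_k=h_k^Tx$, $Z_k=g_k^Tx$, and only the $a_k$ range over intervals. A feasible $x$ is optimal if and only if there are $y$, $w$ and a vector $\mu\ge0$ supported on the tight rows such that
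\begin{equation}\label{eq:stat}
c+D^T\mu+\sum_k(w_kh_k-y_kg_k)=0,\qquad w_k=a_ky_k.
\end{equation}
The vectors $p_k=(X_k,Z_k,y_k,w_k)$ then satisfy $q(p_k)=0$.

Call $x$ \emph{strict} if $\mu$ can be chosen positive on all tight rows. Every solvable scenario has a strict optimal solution $x^*$ \cite{GT}. If $x$ is another optimal solution of that scenario, then $x+t(x^*-x)$ is strict for $0<t\le1$. Hence, the images of strict solutions form a dense semialgebraic subset of $M$. By semialgebraic selection and cell decomposition, there is a non-empty open set $U\subseteq M$ with a $C^1$ map $s\mapsto(a,x,\mu,y,w)$ that satisfies the optimality conditions and the following:
\begin{itemize}
\item $\pi x=s$, the set $I$ of tight rows is constant, and $\mu_I>0$;
\item for each $k$, one of these alternatives holds throughout $U$: $a_k$ is a fixed endpoint of its interval, or $p_k=0$, or $a_k$ is an interior point and $p_k\ne0$.
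\end{itemize}
In the second alternative any value of $a_k$ will do, so we take it constant. Let $J$ be the set of indices with the third alternative, and fix $s\in U$.

Let $V$ be the space of vectors $(\dot x,\dot\mu,\dot y,\dot w)$ satisfying
\begin{gather*}
D_I\dot x=0,\qquad\dot Z_k=a_k\dot X_k\ \ (k\notin J),\\
\dot\mu_j=0\ \ (j\notin I),\qquad\dot w_k=a_k\dot y_k\ \ (k\notin J),\qquad D^T\dot\mu+\sum_k(\dot w_kh_k-\dot y_kg_k)=0,
\end{gather*}
and let $L$ be the space of the corresponding tuples $(\dot p_k)_{k\in J}$. A tuple $(\dot y_k,\dot w_k)_{k\in J}$ extends to a solution of the second line if and only if $\sum_{k\in J}(\dot w_kh_k-\dot y_kg_k)$ is orthogonal to all solutions of the first line. Thus, $L$ is the product of a subspace of $\R^{2|J|}$ and its annihilator under the pairing $\sum_{k\in J}(\dot X_k\dot w_k-\dot Z_k\dot y_k)$, and it satisfies the assumptions of Lemma~\ref{lem:iso}.

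Let $V'\subseteq V$ be defined by $\langle p_k,\dot p_k\rangle=0$ for $k\in J$. Differentiating the selected map, and in particular the identities $q(p_k)=0$, shows that every tangent vector of $M$ at $s$ equals $\pi\dot x$ for some vector of $V'$. By Lemma~\ref{lem:iso}, the space $V'$ is spanned by vectors with $q(\dot p_k)=0$ for all $k\in J$.

Move along such a vector. Then $q(p_k+t\dot p_k)=0$ for all $t$ and all $k\in J$. Since $p_k\ne0$, we have $(X_k,y_k)\ne0$. For small $|t|$, the moved pair $(Z_k,w_k)$ is therefore a multiple of the moved pair $(X_k,y_k)$, with a factor close to $a_k$ and hence inside its interval. The remaining equations are preserved by the definition of $V$, and the strict inequalities persist. So $x+t\dot x$ is optimal for some scenario, and $s+t\pi\dot x\in M$ for small $|t|$.
\end{proof}

\section{Representable Sets in the Plane}\label{sec:plane}

In the plane, the sufficient condition of Theorem~\ref{thm:patches} and the necessary condition of Theorem~\ref{thm:link} coincide for compact semialgebraic sets.

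\begin{theorem}\label{thm:plane}
For a non-empty compact set $S\subseteq\R^2$, the following are equivalent:
\begin{enumerate}
\item $S$ is representable.
\item $S$ is the closure of a representable set.
\item $S$ is semialgebraic and finitely linked.
\item $S$ is a finite union of patches.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ is trivial, $2\Rightarrow3$ follows from Theorem~\ref{thm:link}, and $4\Rightarrow1$ is Theorem~\ref{thm:patches}. Assume~3, with a finite set $F$ and a bound $N$ on the number of segments. By compactness, it suffices to cover a neighborhood in $S$ of any given point by finitely many patches contained in $S$. Let this point be the origin, which is itself a patch. The plane is the union of the sector $|x_2|\le x_1$ and its three rotations by right angles, so we may work in this sector.

The vertical sections of $S$ in the sector are finite unions of closed intervals. By cell decomposition, for small $\delta>0$ the part of $S$ in the sector with $0<x_1<\delta$ is a finite disjoint union of \emph{bands}
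\[
B=\{x : 0<x_1<\delta,\ g^-(x_1)\le x_2\le g^+(x_1)\}.
\]
Here $g^-\le g^+$ are semialgebraic and $C^1$ on $(0,\delta]$, and their derivatives are monotone. Since $|g^\pm(x_1)|\le x_1$, they extend continuously by $g^\pm(0)=0$, and l'H\^opital's rule shows that the limits of their derivatives at $0$ lie in $[-1,1]$. Hence, $g^\pm$ are Lipschitz on $[0,\delta]$.

We claim that the closure $\overline B$ of each band contains a non-degenerate segment starting at the origin. If $B$ meets the boundary of the sector arbitrarily close to the origin, then by semialgebraicity $\overline B$ contains an initial piece of a boundary ray. Otherwise, after decreasing $\delta$, the band lies in the interior of the sector and avoids $F$. It is then open in $S$, and $\overline B\setminus B$ consists of the origin and of points with $x_1=\delta$.

Take points of $B$ converging to the origin. Join each of them to $F$ by a path in $S$ with at most $N$ segments, and stop the path at its first point outside $B$. If some path stops at the origin, its last non-degenerate segment proves the claim. Otherwise, all the paths stop on the line $x_1=\delta$. Along a subsequence their vertices converge, which gives a polygonal path in $\overline B$ from the origin to this line. Its first non-degenerate segment proves the claim.

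After decreasing $\delta$ again, each band thus has a slope $\alpha$ with $g^-(x_1)\le\alpha x_1\le g^+(x_1)$ on $[0,\delta]$. Then $\overline B\subseteq S$ is the union of two patches over the segment $x_2=\alpha x_1$. They have the directions $(0,1)$ and $(0,-1)$ and the non-negative Lipschitz heights $g^+(x_1)-\alpha x_1$ and $\alpha x_1-g^-(x_1)$.
\end{proof}

In particular, Theorem~\ref{thm:plane} decides representability for every dependent program in two variables with a compact optimal set.

\addtocounter{example}{-1}
\begin{example}[continued]
The set $\Sigma_1$ is convex and $\Sigma_2$ is a patch, so both are representable. The horn $\Sigma_3$ is compact and connected, but contains no segment starting at the origin. It is therefore not representable, although it is the closure of its interior and all its closed $\varepsilon$-neighborhoods are representable. The arc $\Sigma_4$ contains no segment at all. By Theorem~\ref{thm:ruled}, it is not a shadow of any ILP, even of one with an unbounded optimal set.
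\end{example}

The last example shows that in dimension three, condition~3 is no longer sufficient and condition~4 is no longer necessary.

\begin{example}
Any two points of the conical surface $x_1^2+x_2^2=x_3^2$, $0\le x_3\le1$, are joined by two segments through the apex. However, at each point with $0<x_3<1$, the surface contains segments in only one direction. By Theorem~\ref{thm:ruled}, it is not a shadow.

On the other hand, consider the program
\[
\begin{array}{ll}
\text{minimize}&z_1+z_2\\
\text{subject to}&z_1=[0,1]x_1,\quad z_2=[0,1]x_2,\quad x_1+x_2=1,\quad x,z\ge0.
\end{array}
\]
In scenario $(a_1,a_2)$, the optimal value is $\min(a_1,a_2)$, and it equals $a_1$ whenever $x_1>0$ at an optimum. Hence, $z_1=x_1(z_1+z_2)$ for all optimal solutions. For $a_1=a_2$, all feasible solutions are optimal. The map $(x_1,z_1+z_2,z_1)$ thus sends the optimal set onto the saddle $\{(s,t,st) : s,t\in[0,1]\}$. Every convex subset of the saddle lies on a line, and no two of its lines are parallel. A patch in the saddle therefore lies on at most two lines, and finitely many patches cannot cover it.
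\end{example}

\section{Conclusion}\label{sec:concl}

We studied which sets can be obtained from the optimal set of an interval linear program by a linear map. Independent intervals suffice for every compact semialgebraic set with the cone property. For programs with a bounded optimal set, the dependency problem can thus be removed exactly for the closed convex hull and for every closed $\varepsilon$-neighborhood of that set. It cannot always be removed for the set itself, because bounded optimal sets of the standard types are finitely linked. Among compact semialgebraic sets in the plane, this is the only obstruction.

Three questions remain open. We have no characterization of all compact representable sets in dimension three or more. We do not know whether a program with an unbounded optimal set can have a compact shadow that is not finitely linked, such as the horn of Example~\ref{ex:four}. Finally, our construction relies on resolution of singularities, and it would be useful to know for which dependent programs a transformation of polynomial size exists.

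\end{document}
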